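# A Short Proof of the Sensitivity Gap Between Distributed Masked Image Modeling and Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Yang, Wang and Yuan (2026) state that, in a linear model of distributed self-supervised learning with non-IID data, Masked Image Modeling (MIM) is less sensitive than Contrastive Learning (CL) on every network. We give a short proof and obtain a constant gap. The MIM objective is governed by a matrix with zero diagonal, which keeps the representability of every coordinate away from one. CL represents some signal coordinate almost perfectly and, by symmetry, some noise coordinate poorly. The statement is false in its full printed generality: we give two counterexamples and add two hypotheses that exclude them. We also require the embedding width to be at most a constant fraction of the dimension. For the variant analyzed in the original appendix, a two-paragraph argument needs no such restriction.

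## 1 Introduction

Distributed self-supervised learning (D-SSL) trains one encoder on unlabeled data held by many clients. The clients may communicate through a server, as in federated learning (FL), or with their neighbors, as in decentralized learning (DecL). Their data usually follow different distributions, so it matters which pre-training objective is least affected by this heterogeneity.

Chen et al. (2026a) measure the effect by a *sensitivity* $s$, which records how unevenly the learned feature space represents the leading coordinates. Their main result, Theorem 4.4, says that $s^C>s^M$ in high dimension, where $C$ stands for CL and $M$ for MIM. Their argument estimates local, decentralized and federated representations for each of three losses, and then compares the error terms. Those terms bound both sensitivities from above, whereas a strict inequality needs a lower bound on $s^C$. This leads to our question:

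> ***Is there a direct reason for CL to be more sensitive than MIM?***

We show that $s^M\le1-\delta$ for a constant $\delta>0$, while $s^C$ is close to $1$. The first bound comes from Cauchy–Schwarz, and the second from an eigenvalue gap and a trace count. The network enters only through a probability vector with entries at most $1/2$. One argument therefore covers FL and every DecL topology, with no analysis of local models and no comparison of rates.

Our contributions are the following:

1. We prove $s^C\ge s^M+\delta/2$ for the losses and the sensitivity as originally defined (Theorem 4.4).
2. We show that the unrestricted statement is false, and that neither of our two added hypotheses can be dropped (Proposition 4.5).
3. We prove the comparison for the different MIM matrix and coordinate range used in the original appendix (Theorem 4.6).

**Scope.** For CL with similar augmentations, Theorem 4.4 covers every network, mask ratio, sample size and rare-class assignment of the original model, at all widths $2N<c\le\varepsilon d$. Here $N$ is the number of clients, $d$ is the dimension, and $\varepsilon>0$ is a constant. We fall short of a complete classification in two respects. We do not settle the printed statement for $c>\varepsilon d$, and our condition on dissimilar augmentations is only sufficient. The original paper's separate claims about connectivity are not treated.

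## 2 Related Work

**Self-Supervised Learning.** Liu et al. (2022) analyze a linear SimSiam loss on imbalanced data by reducing it to low-rank approximation, and we use the same reduction. Ji et al. (2023, Section 3.2) show that complementary random masks delete the diagonal of the second-moment matrix. Their observation is the starting point of our MIM bound.

**Distributed SSL.** The data model and the representability vector come from Wang et al. (2023), who show that CL represents the signal directions well. Part 1 of our Theorem 4.3 is a version of their result, proved with a residual bound of Davis–Kahan type (Davis and Kahan, 1970). Chen et al. (2026a) introduce the comparison with MIM. A follow-up (Chen et al., 2026b) cites the comparison and studies masking policies. We know of no other proof of it.

**Matrices with Zero Diagonal.** Arizmendi and Arizmendi (2020, Theorem 3) apply Cauchy–Schwarz to the absolute value of an adjacency matrix to bound the energies of adjacent vertices. Our Lemma A.3 uses the same step with an arbitrary test vector. Deducing from it that a mean-zero distribution has mass below zero is in the spirit of the fourth moment method (Berger, 1997).

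## 3 Problem Setup

We work in the model of Chen et al. (2026a), with $d\to\infty$ and
$$N=\Theta(d^{1/20}),\qquad \tau=d^{1/5},\qquad \mu=d^{-1/5}.$$
"With high probability" means with probability tending to $1$.

### 3.1 Distributed Training

Client $i\in[N]$ has a neighborhood $A_i\ni i$ with $|A_i|\ge2$. FL is the case $A_i=[N]$. The global objective is
$$\frac1N\sum_{i}\frac1{|A_i|}\sum_{j\in A_i}\mathcal L_j(W)=\sum_jw_j\mathcal L_j(W),\qquad w_j=\frac1N\sum_{i:\,j\in A_i}\frac1{|A_i|}.$$
We use only that $\sum_jw_j=1$ and $0<w_j\le1/2$.

### 3.2 D-SSL in the Non-IID Setting

**Non-IID Client Data.** Each dataset $D_i$ has $n=\Omega(d)$ independent samples. Of these, $O(d^\alpha)$ are *rare*, for a fixed $\alpha<1$. The others are *frequent* and are split equally between two signs:
$$x_{\rm rare}=e_{h_i}+\mu\xi,\qquad x_{\rm frequent}=\pm e_i-\tau\sum_{k\in[N]\setminus\{i\}}q_ke_k+\mu\xi .$$
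Here $h_i\in[2N]\setminus\{2i-1,2i\}$ is fixed, the $q_k$ are independent fair bits, and $\xi\sim\mathcal N(0,I)$. Define
$$S=\sum_i\frac{w_i}{n}\sum_{x\in D_i}xx^\top,\qquad U=\operatorname{span}(e_1,\dots,e_N),\qquad T=[d]\setminus\big([N]\cup\{h_1,\dots,h_N\}\big).$$
The coordinates in $T$ carry only noise, and $|T|\ge d-2N$.

For an encoder $W\in\mathbb R^{c\times d}$ with $2N\le c<d$, the local loss is
$$\mathcal L_i(W)=-\mathbb E\big[(Wx')^\top Wx''\big]+\tfrac12\|W^\top W\|_F^2 .$$
The expectation is over a uniform $x\in D_i$ and its two random views $x',x''$. The global objective thus has the form
$$-\operatorname{tr}(WXW^\top)+\tfrac12\|W^\top W\|_F^2\tag{1}$$
for a symmetric matrix $X$.

**CL Formulation.** Dissimilar augmentations use the views $x+\xi$ and $Hx$, with fresh standard Gaussian noise $\xi$ and a fixed matrix $H$. They give
$$X^C=\tfrac12(HS+SH^\top).$$
Similar augmentations use $x+\xi$ and $x+\xi'$ with independent noises. They give $X^C=S$, which is the case $H=I$.

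**MIM Formulation.** The views are $x\odot m$ and $x\odot(1-m)$, where the entries of $m\in\{0,1\}^d$ vanish independently with probability $p\in(0,1)$. Since $m_k(1-m_k)=0$,
$$X^M=p(1-p)\big(S-\operatorname{diag}S\big).\tag{2}$$

We add two hypotheses to the original model.

**Assumption 3.1** (A Noise Coordinate Is Measured). $T\cap[c]\ne\emptyset$.

This fails only if $c=2N$ and $\{h_1,\dots,h_N\}=\{N+1,\dots,2N\}$.

**Assumption 3.2** (Transformation). The matrix $H$ satisfies $\|H\|=O(1)$ and commutes with permutations of the coordinates in $T$. Also $HU\subseteq U$, and $u^\top Hu\ge\kappa\|u\|^2$ on $U$ for a constant $\kappa>0$.

This always holds for similar augmentations.

## 4 Theoretical Insights

We bound each method separately and then compare them. The proof of the main theorem occupies Appendices A.1–A.4.

### 4.1 Representations Learned by D-SSL

**Definition 4.1** (Representability and Sensitivity). Let $P$ be the orthogonal projection onto the row space of a minimizer of (1). If several row spaces are optimal, choose one uniformly at random. Set
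$$r_k=\|Pe_k\|^2,\qquad s=\max_{k\in[c]}r_k-\min_{k\in[c]}r_k .$$

**Theorem 4.2** (Representability of Distributed MIM). *There is a constant $\delta>0$, independent of $c$, $p$ and the network, such that with high probability $r^M_k\le1-\delta$ for all $k\in[d]$.*

The reason is that MIM keeps only eigenvectors with positive eigenvalues. Since $e_k^\top X^Me_k=0$, the part of $e_k$ on those eigenvectors must be balanced by a part on the negative ones, and that part is lost.

**Theorem 4.3** (Representability of Distributed CL). *Under Assumption 3.2:*

1. *With high probability, $\max_{k\in[N]}r_k^C=1-o(1)$. If $H=I$, then $r_k^C\ge1-O(d^{-7/10})$ for all $k\in[N]$.*
2. *For every $\eta>0$,*
$$\Pr\Big[\min_{k\in[c]}r_k^C>\eta\Big]\le\Big(\frac{c}{\eta|T|}\Big)^{|T\cap[c]|}.$$

### 4.2 MIM Is Less Sensitive than CL

**Theorem 4.4** (Main Theorem). *Let Assumptions 3.1 and 3.2 hold, and let $2N\le c\le\varepsilon d$ with $\varepsilon=\delta/9$. For every network and mask ratio, with high probability,*
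$$s^C\ge s^M+\delta/2 .$$

The inequality needs care in interpretation. MIM has the smaller spread because it represents no coordinate almost perfectly. In particular, Theorem 4.2 rules out the bound $r_k^M\ge1-O(d^{-4/5})$ that Chen et al. (2026a, Theorem 4.2) state for this loss.

### 4.3 Impact of the Modeling Assumptions

Chen et al. (2026a) allow $c=2N$ with any rare classes. Of $H$ they ask only that $\sum_{k\le c}H_{kk}>0$, and they assume that the learned encoders have rank $c$. Both examples below meet these conditions with high probability.

**Proposition 4.5** (Neither Assumption Can Be Dropped). *Let $c=2N$.*

1. *For the reflection $H=\operatorname{diag}(I_c,-I_{d-c})$ and any rare classes, $s^C=0$ almost surely.*
2. *For FL with $H=I$, the sample sizes and rare classes can be chosen so that, with high probability, $s^C=o(1)$ and $s^M\ge\frac12-o(1)$.*

The appendix of Chen et al. (2026a) departs from their printed statement in two ways. It works with the matrix $2p(1-p)\operatorname{diag}S$ in place of (2), and it estimates only the coordinates in $[N]$. The comparison also holds in that reading.

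**Theorem 4.6** (Diagonal Variant). *Replace $X^M$ by $2p(1-p)\operatorname{diag}S$, and let $\tilde s=\max_{k\in[N]}r_k-\min_{k\in[N]}r_k$. Suppose that $B\mapsto HB+BH^\top$ is invertible on symmetric matrices. Then for every network and every $2N\le c<d$, we have $\tilde s^M=0$ with high probability. Almost surely, $\tilde s^C>0$ whenever the CL encoder is nonzero.*

This theorem uses neither Assumption 3.1 nor Assumption 3.2. Its condition holds for $H=I$. It therefore holds for almost every $H$, since the determinant of the map is a nonzero polynomial in $H$.

## 5 Conclusion

The sensitivity gap between distributed MIM and CL follows from the zero diagonal of the masked objective and the symmetry of the noise coordinates. Neither depends on the network. The proof also shows that low sensitivity can coexist with poor representation of the signal, so the two should be assessed together.

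## A Appendix: Full Proofs

### A.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lambda_j$ for the $j$-th largest eigenvalue. Besides the min–max principle and its consequences (Weyl's inequality and interlacing), we use two published facts.

- **Chi-square tail** (Laurent and Massart, 2000, Lemma 1). For independent standard Gaussians $g_l$, weights $\beta_l\ge0$ and $t>0$, with probability at least $1-2e^{-t}$,
$$\Big|\sum_l\beta_l(g_l^2-1)\Big|\le2\|\beta\|_2\sqrt t+2\|\beta\|_\infty t.\tag{3}$$
- **Net** (Vershynin, 2018, Sections 4.2 and 4.4). There is a set of at most $9^d$ unit vectors on which $\max_u|u^\top Bu|\ge\|B\|/2$ for every symmetric $B\in\mathbb R^{d\times d}$.

**Lemma A.1** (Minimizers). *The range of $P$ is spanned by eigenvectors for the $c$ largest positive eigenvalues of $X$, or for all of them if there are fewer. Hence, for any vector $u$ and any $\lambda>\lambda_*:=\max(0,\lambda_{c+1}(X))$,*
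$$\|(I-P)u\|\le\frac{\|Xu-\lambda u\|}{\lambda-\lambda_*}.\tag{4}$$

*Proof.* Let $G=W^\top W$. Stationarity gives $WX=WG$, so $XG=G^2$. Thus $X$ agrees with $G$ on the range of $G$, and (1) equals $-\frac12\|G\|_F^2$. This is smallest when $G$ keeps the largest positive eigenvalues of $X$. Inequality (4) follows because $P$ commutes with $X$ and $X\preceq\lambda_*I$ on $\ker P$. ∎

Stack all samples as the rows of $Y=F+\mu Z$, where $F$ is the noiseless part and $Z$ is standard Gaussian. Write the columns as $y_k=f_k+\mu z_k$. Then $S=Y^\top\Lambda Y$, where the diagonal matrix $\Lambda$ gives weight $w_i/n$ to each sample of client $i$. With $\rho=\|\Lambda\|_F$, we have
$$\operatorname{tr}\Lambda=1,\qquad\rho\le n^{-1/2},\qquad\|\Lambda\|\le\rho n^{-1/2}.$$

Let $b_i\le1/2$ be the total weight of the frequent samples of client $i$, and let $\omega=\sum_ib_i=1-o(1)$. Put $b=\sum_{i\le N}b_ie_i$ and $\mathbf 1=\sum_{i\le N}e_i$, and let $I_U$ be the projection onto $U$. Define
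$$S_0=\tfrac{\tau^2}{4}\big(\omega I_U+\omega\mathbf 1\mathbf 1^\top-b\mathbf 1^\top-\mathbf 1b^\top\big).$$
This matrix acts as the scalar $\omega\tau^2/4$ on $U_0=U\cap\{\mathbf 1,b\}^\perp$, and $\dim U_0\ge N-2$. Completing the square and using $\|b\|^2\le\omega/2$ gives
$$S_0\succeq\tfrac{\tau^2}{4}\big(\omega I_U-bb^\top/\omega\big)\succeq\tfrac{\tau^2}4\big(\omega-\tfrac12\big)I_U.\tag{5}$$

**Lemma A.2** (Data). *With high probability:*

1. $\|Z^\top\Lambda Z-I\|=O(\rho\sqrt d)=O(1)$.
2. $\|\Lambda y_k\|=O(\tau\rho)$ *for all $k$, and $\|\Lambda y_k\|\ge\mu\rho/2$ for all $k>N$.*
3. $\|F^\top\Lambda F-S_0\|=O(1)$ *and* $\|S-S_0\|=O(\sqrt N)$.

*Proof.* For part 1, apply (3) with $t=3d$ at each point of the net.

For part 2, (3) with $t=\sqrt d$ gives $\|\Lambda z_k\|=(1+o(1))\rho$ for all $k$, and the same holds if only the frequent rows are kept. The entries of $f_k$ are at most $\tau$ in absolute value, and for $k>N$ they vanish on the frequent rows.

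For part 3, the vector $q=\sum_{k\ne i}q_ke_k$ of client $i$ satisfies
$$\mathbb E\,qq^\top=\tfrac14\big(I_U+\mathbf 1\mathbf 1^\top-e_i\mathbf 1^\top-\mathbf 1e_i^\top\big).$$
The cross terms with $\pm e_i$ cancel in expectation, so $\|\mathbb EF^\top\Lambda F-S_0\|\le1$. The variances of the entries of $F^\top\Lambda F$ sum to at most $N^2\tau^4\rho^2=o(1)$, so Markov's inequality gives the first bound. The second follows from $\|\Lambda^{1/2}F\|\le\tau\sqrt N$, $\|\Lambda^{1/2}Z\|=O(1)$ and $\mu\tau=1$. ∎

### A.2 Learned Representability for Distributed MIM

**Lemma A.3** (Zero Diagonal). *Let $X$ be symmetric with $X_{kk}=0$. Let $Q$ project onto its negative eigenspace, and put $X_-=-QX$. For every unit vector $v$,*
$$(v^\top Xe_k)^2\le2\|Xv\|\cdot\min\big\{\|X_-\|\,\|Qe_k\|^2,\ \|Xe_k\|\,\|Qe_k\|\big\}.$$

*Proof.* Let $|X|=X+2X_-$. Cauchy–Schwarz in an eigenbasis gives
$$(v^\top Xe_k)^2\le(v^\top|X|v)(e_k^\top|X|e_k)\le\|Xv\|\cdot2e_k^\top X_-e_k .$$
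Finally, $e_k^\top X_-e_k=(Qe_k)^\top X_-(Qe_k)=-(Qe_k)^\top Xe_k$. ∎

*Proof of Theorem 4.2.* Positive scaling does not change $P$, so take $X=S-\operatorname{diag}S$. By Lemma A.1, $1-r_k^M\ge\|Qe_k\|^2$. We show that $\|Qe_k\|=\Omega(1)$, uniformly in $k$.

**For $k\le N$.** Since $S\succeq0$, Lemma A.2 gives $\|X_-\|\le\max_jS_{jj}=O(\tau^2)$ and $\|X\|=O(N\tau^2)$. At least $N-4$ indices $j\in[N]\setminus\{k\}$ have $b_j\le1/4$. For each of them,
$$X_{jk}=\tfrac{\tau^2}4(\omega-b_j-b_k)+O(\sqrt N)=\Omega(\tau^2).$$
Lemma A.3 with $v=Xe_k/\|Xe_k\|$ now yields $\Omega(N\tau^4)\le O(N\tau^4)\|Qe_k\|^2$.

**For $k>N$.** Let $J=T\setminus\{k\}$, and let $Z_J$ consist of the columns of $Z$ indexed by $J$. Write the part of $Xe_k$ on $J$ as
$$\mu Z_J^\top\Lambda y_k=\theta v,\qquad\theta>0,\quad\|v\|=1,$$
and extend $v$ by zeros. Given $y_k$, the left side has independent $\mathcal N(0,\mu^2\|\Lambda y_k\|^2)$ entries. So (3) and Lemma A.2 give, for all $k>N$ with high probability,
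$$\theta\ge\tfrac12\mu\sqrt d\,\|\Lambda y_k\|\ge\tfrac14\rho d^{1/10},\qquad\|X_{JJ}\|\le2\mu^2\|Z^\top\Lambda Z-I\|=O(\rho d^{1/10}).\tag{6}$$

There remain at most $2N$ coordinates $j\notin J\cup\{k\}$, and we check that they are negligible. By a union bound, with high probability each of the $O(d^2)$ conditionally centered Gaussians below is at most $\log d$ times its standard deviation in absolute value.

The columns $f_j$ and $f_k$ have disjoint supports. Hence, for $a=1,2$,
$$y_j^\top\Lambda^ay_k=\mu f_j^\top\Lambda^az_k+\mu z_j^\top\Lambda^ay_k=O(\rho\|\Lambda\|^{a-1}\log d).$$
The case $a=1$ says that $(Xe_k)_j=O(\rho\log d)$. The case $a=2$, with $\|\Lambda y_k\|\ge\mu\rho/2$, says that
$$\Lambda y_j=\gamma\Lambda y_k+y^\perp,\qquad y^\perp\perp\Lambda y_k,\qquad\gamma=O(d^{-1/10}\log d).$$
Given $y_j$ and $y_k$, orthogonality makes the Gaussian vector $Z_J^\top y^\perp$ independent of $v$. Since $\mu\|y^\perp\|\le\mu\|\Lambda y_j\|=O(\rho)$,
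$$(Xv)_j=\gamma\theta+\mu v^\top Z_J^\top y^\perp=\gamma\theta+O(\rho\log d).$$

By (6), these coordinates contribute $O(\theta\sqrt N\,d^{-1/10}\log d)=o(\theta)$ in norm to each of $Xe_k$ and $Xv$. Therefore
$$\|Xe_k-\theta v\|=o(\theta),\qquad\|Xv-\theta e_k\|\le\|X_{JJ}\|+o(\theta).\tag{7}$$
Thus $\|Xe_k\|$ and $\|Xv\|$ are $O(\theta)$, while $v^\top Xe_k=\theta$. Lemma A.3 yields $\theta^2\le O(\theta^2)\|Qe_k\|$. ∎

### A.3 Learned Representability for Distributed CL

*Proof of Theorem 4.3.* **For the maximum.** The matrix $X_0=\frac12(HS_0+S_0H^\top)$ has range in $U$, and $\|X^C-X_0\|=O(\sqrt N)$. Since $c\ge N$, Weyl's inequality gives $\lambda_*=O(\sqrt N)$.

For unit $u\in U_0$ we have $u^\top X_0u=u^\top HS_0u\ge\kappa\omega\tau^2/4$. So $X_0$ has $N-2$ orthonormal eigenvectors with eigenvalues $\Omega(\tau^2)$, and they lie in $U$. By (4), each satisfies $\|(I-P)u\|^2=O(N/\tau^4)$. Hence
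$$\sum_{k\le N}r_k^C=\operatorname{tr}(PI_U)\ge(N-2)\big(1-O(N/\tau^4)\big),$$
and the largest term is $1-o(1)$. If $H=I$, then (5) supplies $N$ such eigenvectors, so $\sum_{k\le N}(1-r_k^C)=O(N^2/\tau^4)=O(d^{-7/10})$.

**For the minimum.** Since $\sum_kr_k^C=\operatorname{tr}P\le c$, at most $c/\eta$ coordinates have $r_k^C>\eta$. The law of $P$ is invariant under permutations of $T$. So any $\nu$ given coordinates of $T$ are all among these with probability at most $(c/(\eta|T|))^\nu$. Apply this to $T\cap[c]$. ∎

### A.4 Proof of the Main Theorem

*Proof of Theorem 4.4.* Take $\eta=\delta/3$ in part 2 of Theorem 4.3. If $c\le\sqrt d$, the base of the bound is $o(1)$ and the exponent is at least $1$. Otherwise the base is at most $1/2$ for large $d$, and the exponent is at least $\sqrt d-2N$. In both cases the bound tends to $0$. Thus, with high probability,
$$s^C\ge1-o(1)-\delta/3,\qquad s^M\le\max_kr_k^M\le1-\delta.\qquad∎$$

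*Remark.* One may instead fix a single draw of the augmentation noise for each sample, as the original appendix does. This preserves the symmetry on $T$. By part 1 of Lemma A.2, applied to that noise, it changes $X^C$ by $O(\tau\sqrt N)=o(\tau^2)$ in norm. Theorem 4.4 therefore holds with the same proof.

### A.5 Proof of the Counterexamples

*Proof of Proposition 4.5.* **The reflection.** Split $S$ into blocks after coordinate $c$. Then $X^C=\operatorname{diag}(S_{11},-S_{22})$. For large $d$ we have $Nn\ge d$, so $S\succ0$ almost surely. The learned space is then exactly $\operatorname{span}(e_1,\dots,e_c)$, and $s^C=0$.

**The rare classes.** Take $w_i=1/N$ and $n=\Theta(d)$, with $\Theta(d^{9/10})$ rare samples per client. Let $h_i=N+i+1$ for $i<N$, and $h_N=N+1$.

For CL, the matrix $F^\top\Lambda F$ has a block on $U$, diagonal entries $\Theta(d^{-3/20})$ at $N+1,\dots,2N$, and zeros elsewhere. By (5) and Lemma A.2, it dominates $\Omega(d^{-3/20})e_ke_k^\top$ for each $k\le c$. Since $F$ has rank at most $c$ and $\|\Lambda^{1/2}(Y-F)\|=O(\mu)$, we have $\|\Lambda^{1/2}Y(I-P)\|=O(\mu)$. It follows that $\|\Lambda^{1/2}F(I-P)\|=O(\mu)$. Hence $1-r_k^C=O(\mu^2d^{3/20})=o(1)$ for all $k\le c$.

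For MIM, again put $X=S-\operatorname{diag}S$. Lemma A.2 gives $\|Xu+\frac{\tau^2}4u\|=o(\tau^2)$ uniformly over unit $u\in U_0$. As $X$ is positive on the range of $P$, this forces $\|Pu\|=o(1)$. So $\sum_{k\le N}r_k^M\le2+o(N)$, and $\min_{k\le c}r_k^M=o(1)$.

Now take $k=2N$, so that $J=T$. Here $\|\Lambda f_k\|=\Theta(\rho d^{-3/40})\gg\mu\rho$, so (6) gives $\|X_{TT}\|=o(\theta)$. By interlacing, $\lambda_*=o(\theta)$. By (7), the unit vector $u=(e_k+v)/\sqrt2$ satisfies $\|Xu-\theta u\|=o(\theta)$. Then (4) gives $\|Pu-u\|=o(1)$, and so $r_k^M\ge(e_k^\top Pu)^2=\frac12-o(1)$.

**The ranks.** In both examples the CL encoder has rank $c$, because $S\succ0$. For MIM, let $n_+$ count the positive eigenvalues of $X_{TT}$. This block has trace zero, so
$$\|X_{TT}\|_F^2\le\|X_{TT}\|\operatorname{tr}|X_{TT}|\le2n_+\|X_{TT}\|^2 .$$
As in (6), each of its columns has norm $\Omega(\rho d^{1/10})$, and $\|X_{TT}\|=O(\rho d^{1/10})$. Thus $n_+=\Omega(d)$. By interlacing, $X$ has at least $c$ positive eigenvalues, so the MIM encoder has rank $c$. ∎

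### A.6 Proof for the Diagonal Variant

*Proof of Theorem 4.6.* By (5) and Lemma A.2, $S_{kk}=\Omega(\tau^2)$ for $k\le N$, and $S_{kk}=O(\sqrt N)$ for $k>N$. So the top $c$ eigenvectors of $\operatorname{diag}S$ span a space containing $U$. Hence $r_1^M=\dots=r_N^M=1$, and $\tilde s^M=0$.

The data matrix has a density and $Nn\ge d$, so $S$ has a density on the symmetric matrices. So does its invertible linear image $X^C$. Every null event for the Gaussian orthogonal ensemble is therefore null for $X^C$. In that ensemble the eigenvalues are distinct, and the span of the top $j$ eigenvectors is uniform on the Grassmannian. For $0<j<d$, the function $P_{11}-P_{22}$ is real analytic and not identically zero on this connected manifold, so its zero set is null. A nonzero CL encoder has rank between $1$ and $c<d$. Thus, almost surely, it satisfies $\tilde s^C\ge|r_1^C-r_2^C|>0$. ∎
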